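# The Cost of Finite Blocklength and Periodic Decoding in Feedback Codes with Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies zero-error variable-length feedback codes with termination (VLFT) that have expected latency $\ell$, an encoder of period $N$, and one decoding attempt every $I\le\min\{N,\ell\}$ symbols. The channel is discrete and memoryless, with capacity $C$ and minimal dispersion $V_{\min}>0$. Chen, Williamson, Seshadri and Wesel stated that $C\ell-O(I)$ nats are achievable when $N=\ell+\Omega(\log\ell)$. We give achievability and converse bounds for all $N$, in which the loss from $C\ell$ is a sum of two penalties.

The period costs $C\min\{\ell,\frac{\ell}{NH}\log^+\frac{\ell}{N}\}$, where $H$ is the largest output entropy of a single input. The decoding interval costs $\kappa CI$ when $I=o(\sqrt\ell)$. Larger $I$ is also treated, with the first decoding time optimized. If all capacity-achieving input distributions have the same dispersion, then $\kappa=1/2$ and the bounds agree up to a factor $1\pm\epsilon$ in the loss and an additive $O(\log\ell)$. For the other channels $\kappa<1/2$, and the bounds agree in this sense when $N-\ell\gg\sqrt\ell$ or $I\gg\sqrt\ell$.

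Finally, suppose that the receiver discards failed transmissions and $I=O(\sqrt\ell)$. Then a logarithmic overhead $N-\ell$ does not give a loss of $O(I)$. The threshold overhead is $C^{-1}\sqrt{2V_{\min}\ell\log(\ell/I)}$.

## I. Introduction

This section reviews earlier work on variable-length feedback, first in the ideal model and then under practical constraints. A list of the new results follows.

### A. Variable-Length Feedback in Information Theory

Polyanskiy, Poor and Verdú [2] introduced VLFT codes, in which the transmitter ends communication with a noiseless signal. For a discrete memoryless channel (DMC), they showed that the largest zero-error message set satisfies
$$C\ell-O(1)\le\log M\le C\ell+\log(\ell+1)+1 .$$
Their model has infinitely long codewords and decodes after every symbol. For the model in which the receiver stops, Yavas [3] recently proved a tight second-order converse.

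Two other uses of feedback enter this paper. Ahlswede and Dueck [4] generated common randomness for identification by sending the noisiest input and feeding back the outputs. Wagner, Shende and Altuğ [5] introduced timid/bold coding, which switches between capacity-achieving distributions of different dispersions. They also related fixed-length feedback codes to controlled diffusions.

### B. Feedback under Practical Constraints

Chen et al. [1] (see also [6]) made the VLFT encoder periodic with period $N$ and allowed decoding only every $I$ symbols. Their main result [1, Thm. 7] states that
$$\log M_t^*(\ell,N,I)\ge C\ell-O(I)\tag{1}$$
when $N=\ell+\Omega(\log\ell)$. It is stated for *repeated* codes, which start over after $N$ unsuccessful symbols.

Later work has mostly concerned stopping by the receiver. Kim, Sung and Le-Ngoc [7] obtained an achievable loss linear in the decoding period. Yavas, Kostina and Effros [8] and Yang et al. [9] gave achievability bounds for a few optimized decoding times. We know of no earlier converse for the model of [1] that depends on $N$ or $I$.

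### C. Main Contributions

All results assume $V_{\min}>0$ and $I\le\min\{N,\ell\}$.

1. This paper finds the penalty of a finite $N$, up to a factor $1\pm\epsilon$ and an additive $O(I+\log\ell)$ (Thm. 1).
   - In the code class defined in [1], bound (1) already holds for $N=\Omega(\ell\log(2I)/I)$, which can be far below $\ell$.
   - This order is necessary when $I=\Omega(\log\ell)$ and $I=o(\ell)$.
2. This paper replaces the $O(I)$ term by an explicit penalty and proves a converse for the sum of the two penalties (Thm. 2).
   - If all capacity-achieving distributions have the same dispersion, the loss is determined asymptotically whenever it grows faster than $\log\ell$.
   - For the other channels the same holds if $N-\ell\gg\sqrt\ell$ or $I\gg\sqrt\ell$.
3. This paper finds the overhead $N-\ell$ that repeated codes need for (1) when $I=O(\sqrt\ell)$ (Thm. 3). It has order $\sqrt{\ell\log\ell}$, which corrects the statement in [1] for that subclass.

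### D. Organization

Sec. II defines the problem and states Thms. 1 and 2. Sec. III treats repeated codes and gives an example. Sec. IV concludes, and the appendices contain the proofs.

## II. Penalties of Practical Constraints on VLFT

### A. Channel Model and Notation

Logarithms are natural, $\mathrm{fr}(x)$ is the fractional part of $x$, $x^\pm=\max\{\pm x,0\}$, and $Z$ is a standard normal variable. The symbols $O_P$ and $o_P$ denote orders in probability, and "w.h.p." means with probability tending to one.

The DMC $p(y|x)$ has finite alphabets $\mathcal X$ and $\mathcal Y$. Let $\Pi$ be the set of capacity-achieving input distributions and $Q$ their common output distribution. Put
$$i(x;y)=\log\frac{p(y|x)}{Q(y)},$$
and let $b$ bound $|i(x;y)|$ wherever $p(y|x)>0$. Given input $x$, the variable $i(x;Y)$ has mean $D(x)\le C$ and variance $v(x)$. We have $D(x)=C$ on the support of every $P\in\Pi$.

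As $P$ ranges over $\Pi$, the dispersion $\sum_xP(x)v(x)$ ranges over an interval $[V_{\min},V_{\max}]$. **We assume $V_{\min}>0$ throughout.** Then $C>0$, and so is
$$H=\max_x\sum_y p(y|x)\log\frac1{p(y|x)} .$$

### B. VLFT Codes with Two Constraints

**Definition 1** (after [1, Defs. 1–3]). A zero-error $(\ell,M,N,I)$ VLFT code for a uniform message $W\in\{1,\dots,M\}$ consists of:

1. common randomness $U$;
2. periodic encoders $X_{kN+j}=f_j(U,W,Y_{kN+1}^{kN+j-1})$ for $1\le j\le N$ and $k\ge0$;
3. decoders $g_n(U,Y^n)$;
4. a stopping time $\tau\in\{n_1,n_1+I,n_1+2I,\dots\}$ of the filtration $\sigma(U,W,Y^n)$, where $n_1\ge1$, such that $\mathbb E\tau\le\ell$ and $g_\tau(U,Y^\tau)=W$ almost surely.

Let $M_t^*(\ell,N,I)$ be the largest possible $M$. Each block of $N$ channel uses is called a *pass*.

We let the code choose $n_1$, whereas [1] also asks that some decoding time divide $N$. Our converses hold for every $n_1$. Where achievability is stated for any prescribed $n_1$, the extra condition is met by taking $n_1\equiv N\pmod I$.

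Throughout, $\ell\to\infty$, and $N\le\infty$ and $I\le\min\{N,\ell\}$ may depend on $\ell$. Implied constants may depend on the channel, on $\epsilon$, and on these sequences.

### C. The Cost of a Finite Blocklength

Define
$$K=\frac{\ell}{N},\qquad \Phi=C\min\Big\{\ell,\ \frac{K\log^+K}{H}\Big\}.$$

**Theorem 1.** For every $\epsilon>0$,
$$C\ell-(1+\epsilon)\Phi-O(I)\le\log M_t^*(\ell,N,I)\le C\ell-(1-\epsilon)\Phi+O(\log\ell).$$
The lower bound holds for any prescribed $n_1\le\ell/2$.

Appendices B and C contain the proof. Each pass of our code begins with about $(\log^+K)/H$ uses of the noisiest input. As in [4], the outputs give both ends a random seed. The seed selects new code symbols, so the passes differ although the encoder is periodic.

Since $K\log^+K=O(I)$ is equivalent to $K=O(I/\log(2I))$, Thm. 1 has the following consequences.

**Corollary 1.**

(a) Bound (1) holds if $N=\Omega(\ell\log(2I)/I)$. If $I=\Omega(\log\ell)$ and $I=o(\ell)$, it holds only in that case.

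(b) If $N\sim c\log\ell$ with $c>0$, then $\ell^{-1}\log M_t^*(\ell,N,I)\to C\,(1-1/(cH))^+$.

### D. The Cost of Regularly-Spaced Decoding

Between decoding attempts the information density grows by about $CI$. Its overshoot of a threshold therefore depends on its fluctuation modulo $CI$, whose variance the encoder can control as in [5]. This suggests the following quantity.

**Definition 2.** A continuous martingale $\Xi$, with an arbitrary and possibly random initial value, is *admissible* if its quadratic variation satisfies
$$V_{\min}(s'-s)\le\langle\Xi\rangle_{s'}-\langle\Xi\rangle_s\le V_{\max}(s'-s)\quad\text{for all } s<s'.$$
For $t>0$, let $\psi(t)$ be the infimum of $\mathbb E\,\mathrm{fr}(\Xi_t)$ over admissible martingales on $[0,t]$.

**Lemma 1.** The function $\psi$ is nondecreasing and takes values in $(0,1/2]$. Put $\kappa=\psi(\infty)=\lim_{t\to\infty}\psi(t)$.

- If $V_{\min}=V_{\max}=V$, then $\psi(t)=\min_x\mathbb E\,\mathrm{fr}(x+\sqrt{Vt}\,Z)$ and $\kappa=1/2$.
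- If $V_{\min}<V_{\max}$, then $\kappa<1/2$.

Appendix A contains the proof.

Assume that $\ell/(CI)^2$ tends to a limit $t_*\in[0,\infty]$, as it always does along a subsequence. Define
$$\Psi=\begin{cases}\psi(t_*)\,CI,&0<t_*\le\infty,\\[2pt] \sqrt{V_{\min}\,\ell\log(I^2/\ell)},&t_*=0.\end{cases}$$
In particular, $\Psi=\kappa CI$ when $I=o(\sqrt\ell)$, and $\Psi=o(I)$ when $I\gg\sqrt\ell$.

### E. Finite Blocklength and Regularly-Spaced Decoding Together

The main result says that the two penalties add.

**Theorem 2.** Let $V_{\min}>0$, $I\le\min\{N,\ell\}$ and $\ell/(CI)^2\to t_*$. For every $\epsilon>0$,
$$\log M_t^*(\ell,N,I)\le C\ell-(1-\epsilon)(\Phi+\Psi)+O(\log\ell).\tag{2}$$
If $V_{\min}=V_{\max}$, or $t_*=0$, or $(N-\ell)/\sqrt\ell\to\infty$, then also
$$\log M_t^*(\ell,N,I)\ge C\ell-(1+\epsilon)(\Phi+\Psi)-O(1).\tag{3}$$
Otherwise (3) holds with $CI/2$ in place of $\Psi$. When $t_*=\infty$, the lower bounds hold for any prescribed $n_1\le\ell/2$.

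Appendix B proves (3), and Appendix C proves (2).

For example, suppose that the capacity-achieving input distribution is unique, $\log\ell\ll I\ll\sqrt\ell$, and $N\ge I$. Then
$$\log M_t^*(\ell,N,I)=C\ell-(1+o(1))\,C\Big(\frac I2+\frac{\ell}{NH}\log^+\frac{\ell}{N}\Big).$$
A mean overshoot of half a step is familiar from renewal theory. Bound (2) shows that no feedback encoder, decoder or termination rule reduces it on these channels. When $V_{\min}<V_{\max}$ and $N-\ell\gg\sqrt\ell$, a strictly smaller constant is achievable.

## III. Repeated VLFT Codes

### A. The Required Blocklength

A repeated code [1, Sec. III-A] has a periodic encoder and decodes at positions $n_1,n_1+I,\dots,N$ of every pass. Its decoders see only $U$ and the outputs of the current pass. Let $M_r^*(\ell,N,I)$ be the largest size of such a code with zero error and expected latency at most $\ell$. We allow the encoder to use feedback within a pass, although part (a) below does not need it.

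**Theorem 3.** Let $V_{\min}>0$, $I=O(\sqrt\ell)$ and $N=\ell+(a+o(1))\Lambda$, where $a\ge0$ and
$$\Lambda=\frac1C\sqrt{2V_{\min}\,\ell\log(\ell/I)} .$$

(a) If $a>1$, then $\log M_r^*\ge C\ell-O(I)$.

(b) If $a<1$, then $(C\ell-\log M_r^*)/I\to\infty$.

(c) If $a=0$, in particular if $N=\ell+O(\log\ell)$, then $\log M_r^*\le C\ell-(1-o(1))\sqrt{V_{\min}\ell\log\ell}$.

Appendix D contains the proof.

Part (c) contradicts [1, Thm. 7] when that theorem is read as a statement about repeated codes. The proof of [1, Cor. 1] bounds the probability of a deviation $N\delta'$ with an exponent linear in $\delta'$. The Chernoff exponent is quadratic in $\delta'$, and $\delta'\to0$ there. By Cor. 1, inequality (1) itself remains true for $M_t^*$.

### B. Numerical Example

Consider the binary symmetric channel of [1], with crossover probability $0.0789$. Here $C\approx0.602$ bits, $H\approx0.398$ bits and $V_{\min}=V_{\max}\approx0.913$ bits². For $\log\ell\ll I\ll\sqrt\ell$, the leading-order loss is about $0.30\,I+1.51\,K\log_2^+K$ bits. Repeated codes need an overhead of about $2.25\sqrt{\ell\log(\ell/I)}$ symbols to keep the loss of order $I$.

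## IV. Concluding Remarks

A periodic encoder spends about $\log(\ell/N)/H$ symbols per pass when $N\ll\ell$, provided the receiver retains all passes. A receiver that discards failed passes needs $N$ to exceed $\ell$ by order $\sqrt{\ell\log\ell}$ to achieve (1) with $I=O(\sqrt\ell)$.

Three cases are not settled here.

- The converse does not resolve penalties of order $\log\ell$ or smaller.
- If $V_{\min}<V_{\max}$, $I=O(\sqrt\ell)$ and $N\le\ell+O(\sqrt\ell)$, the coefficient of $CI$ is only bounded between $\psi(t_*)$ and $1/2$.
- Channels with $V_{\min}=0$ are not treated.

## Appendix A: Proofs for the Control Problem

*Proof of Lem. 1.* The final segment of an admissible martingale is admissible, so $\psi$ is nondecreasing. A Brownian motion started uniformly on $[0,1]$ stays uniform modulo one, so $\psi\le1/2$.

For positivity, let $g(s)=\mathbb E[1-\cos2\pi\Xi_s]$. Itô's formula gives $g'\ge2\pi^2(V_{\min}-V_{\max}g)$ almost everywhere. Hence
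$$2\pi\,\mathbb E\,\mathrm{fr}(\Xi_t)\ge g(t)\ge\frac{V_{\min}}{V_{\max}}\big(1-e^{-2\pi^2V_{\max}t}\big)>0 .$$

If $V_{\min}=V_{\max}$, Lévy's characterization of Brownian motion gives the formula for $\psi$. The Gaussian density modulo one tends uniformly to $1$ as the variance grows, so $\kappa=1/2$.

Otherwise let $a_v(x)=\mathbb E\,\mathrm{fr}(x+\sqrt v\,Z)$. These continuous functions have integral $1/2$ over $[0,1]$. They differ for different $v$, because the first Fourier coefficient has modulus $e^{-2\pi^2v}/(2\pi)$. Keep $\Xi$ uniform modulo one until time $t-1$, and then use whichever extreme variance is better. This gives $\psi(t)\le\int_0^1\min\{a_{V_{\min}},a_{V_{\max}}\}<1/2$ for all $t\ge1$. ∎

The code uses a control with finitely many stages. Approximations of this kind are known in the theory of $G$-expectations [10]. We prove the version we need.

Fix $\eta\in(0,1/2)$. Let $h$ be the continuous $1$-periodic function that equals $x$ on $[\eta,1]$ and is affine on $[0,\eta]$. It is $(1/\eta)$-Lipschitz, satisfies $h(x)\ge x$ on $[0,1]$, and satisfies $h(x+\eta)\le\mathrm{fr}(x)+\eta$ everywhere. For $0<\nu\le\eta^4/V_{\max}$, set
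$$h_0=h,\qquad h_{k+1}(x)=\min_{v\in[V_{\min},V_{\max}]}\mathbb E\,h_k(x+\sqrt{v\nu}\,Z).\tag{4}$$

**Lemma 2.** For all $k\ge1$, $\min h_k\le\psi(k\nu)+2\eta$. For all large $k$, $\max h_k\le\kappa+3\eta$.

*Proof.* By the Dambis–Dubins–Schwarz theorem, an admissible martingale on $[0,k\nu]$ can be written $\Xi_s=\Xi_0+B_{q(s)}$. Here $B$ is a Brownian motion and the $q(s)=\langle\Xi\rangle_s$ are stopping times of its filtration.

Put $s_0=0$ and $s_j=q((j-1)\nu)+V_{\max}\nu$ for $1\le j\le k$. Then $0\le s_j-q(j\nu)\le V_{\max}\nu$. Thus $s_{j+1}-s_j$ is known at time $s_j$, and it lies in $[V_{\min}\nu,V_{\max}\nu]$. Induction on (4) gives
$$\min h_k\le\mathbb E\,h(\Xi_0+\eta+B_{s_k})\le\mathbb E\,h(\Xi_{k\nu}+\eta)+\frac{\sqrt{V_{\max}\nu}}{\eta}\le\mathbb E\,\mathrm{fr}(\Xi_{k\nu})+2\eta .$$

The density of $\sqrt{V_{\max}\nu}\,Z$ modulo one is at least some $c>0$. Therefore
$$\max h_{k+1}\le\max h_k-c\int_0^1(\max h_k-h_k).$$
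Since $h_k\ge0$, the integrals tend to zero. Every $h_k$ is $(1/\eta)$-Lipschitz, so $\max h_k-\min h_k\to0$. ∎

## Appendix B: Achievability Proofs

In all remaining proofs we pass freely to subsequences. This is legitimate because a bound with an $O(\cdot)$ term holds if every subsequence has a further subsequence on which it holds.

For fixed $(U,W)$, a periodic encoder is a labelled tree. Its nodes are the output strings of length less than $N$, and the label of a node is the next input. Every pass starts at the root. Given the tree, the passes are i.i.d. We let transmission continue after $\tau$ for the purpose of analysis.

### A. The Code

If $\Phi/(C\ell)\to1$, the lower bounds hold with $M=1$. We therefore assume $\Phi\le(1-2\delta)C\ell$ for a fixed $\delta>0$. Then $\log^+K\le(1-2\delta)HN$ and $N\to\infty$. Also, every term $O(K+1)$ is at most $\epsilon\Phi+O(1)$. If $N=\infty$, we use period $\lceil2\ell\rceil$. Put $C'=C-\Phi/\ell\ge2\delta C$.

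Let
$$\rho=\max_{P\in\Pi}\mathbb E\,p(Y|X),\qquad\beta=\max_{P\in\Pi}\mathbb E\,e^{-i(X;Y)/2}.$$
We have $\rho<1$, because a distribution on noiseless inputs has zero dispersion. We have $\beta<1$ by the Cauchy–Schwarz inequality and $C>0$. Choose $\alpha\ge3$ with $\beta^\alpha\le e^{-2C}$, and set
$$k_0=\lceil\alpha(K+1)/\delta\rceil,\qquad\lambda=\log(4k_0).$$

Let $x_0$ attain $H$. A node $y^j$ is a *seed node* if $\prod_{l\le j}p(y_l|x_0)>e^{-\lambda}$. Seed nodes have label $x_0$ in every tree. The first non-seed node of a pass is its *seed*. This is Tunstall parsing [11] of the noise, and each seed has probability at most $e^{-\lambda}$.

Every other label is drawn at random from a distribution in $\Pi$. That distribution may depend on the node and on the labels of its ancestors, through a *labelling rule* chosen later. The $M$ trees are drawn independently and form $U$.

A step is *fresh* if it is made from a non-seed node that was not visited before. The receiver can recognize fresh steps. Let $F_n$ count them up to time $n$, and let $T$ be the first decoding time with $F_T\ge\alpha\ell$.

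The score $S_n(w)$ is the sum of $i(x;Y_j)$ over fresh steps $j\le n$, where $x$ is the label of the current node in tree $w$. At decoding times up to $T$, the decoder outputs a message of highest score. At the next $M$ decoding times it outputs $1,\dots,M$ in turn. The transmitter stops at the first correct output, so the error probability is zero.

At a fresh step, the input has a distribution in $\Pi$ given $W$ and the past inputs and outputs. Hence the true score $S_n=S_n(W)$ satisfies
$$S_n=CF_n+\xi_n=C'n+\xi_n-e_n,\qquad e_n=C(n-F_n)-\Phi n/\ell,\tag{5}$$
where $\xi$ is a martingale with bounded increments. Put $e^*=\max_{n\le T}|e_n|$.

**Lemma 3.** Uniformly over labelling rules and $n_1\le\ell$, we have $\mathbb ET<\infty$ and $\mathbb Ee^*=O(K+1)$.

*Proof.* We treat seed steps, the number of passes, and revisited nodes in turn.

*Seed steps.* The numbers $L_k$ of seed steps in the passes are i.i.d. and bounded by $O(\lambda)$. Chebyshev's inequality gives $\mathbb P[L_k>(1-\delta)N]=O(1/N)$. Since $\lambda=O(N)$, truncation at $N$ changes the mean seed length by $O(1)$. Wald's identity then gives
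$$\mathbb EL_k=\lambda/H+O(1)=(\log^+K)/H+O(1).$$

*Number of passes.* Call a pass good if its seed is new and has length at most $(1-\delta)N$. A good pass has at least $\delta N$ fresh steps, so $k_0$ good passes give $\alpha\ell$ of them. Until $k_0$ good passes have occurred, each pass is good with conditional probability at least $1-o(1)-k_0e^{-\lambda}\ge1/2$.

Let $k^*=\lceil T/N\rceil$. Since $I\le N$, Hoeffding's inequality gives $\mathbb P[k^*>k+1]\le e^{-k/8}$ for $k\ge4k_0$. In particular, $\mathbb Ek^*=O(k_0)$.

*Revisited nodes.* Let $L'_k$ count the steps of pass $k$ that are neither seed steps nor fresh. If $L_k'>d$, an earlier pass visited the node reached $d$ steps after the seed. Given the tree and pass $k$, each earlier pass does so with probability at most $e^{-\lambda}\prod p(Y_j|X_j)$, the product being over those $d$ steps. Averaging gives $\mathbb P[L'_k>d]\le ke^{-\lambda}\rho^d$, so $\mathbb E(L_k')^2=O(k/k_0)$. By the Cauchy–Schwarz inequality,
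$$\mathbb E\sum_{k\le k^*}L'_k\le\sum_kO\big(\sqrt{k/k_0}\big)\,\mathbb P[k^*\ge k]^{1/2}=O(k_0).$$

Finally, $\Phi/(C\ell)=(\log^+K)/(HN)$, and so
$$\frac{e^*}{C}\le\sum_{k\le k^*}L'_k+\max_{j\le k^*}\Big|\sum_{k\le j}(L_k-\mathbb EL_k)\Big|+O(k^*+\lambda).$$
By Doob's inequality the middle term has mean $O(\lambda\sqrt{\mathbb Ek^*})=O(k_0)$. ∎

**Lemma 4.** There is a constant $c$, independent of the labelling rule and of $n_1\le\ell$, with the following property. For $\bar R\ge0$, put $\gamma=C'\ell-\bar R-c(K+1)$. Let $\tau_0$ be the earlier of $T$ and the first decoding time with $S_n\ge\gamma$, and put $R=S_{\tau_0}-\gamma$. If $\mathbb ER\le\bar R$, then
$$\log M_t^*\ge C\ell-\Phi-\bar R-\log I-O(K+1).$$

*Proof.* Take $M=\lfloor e^\gamma/(I+K)\rfloor$; the claim is trivial if this is zero. Condition on $(W,X^\infty,Y^\infty)$. For $w\ne W$, the variable $e^{S_n(w)}$ has mean one, because fresh nodes are distinct and $\sum_xP(x)p(y|x)=Q(y)$ for all $P\in\Pi$. So the conditional probability of a wrong output at a decoding time $n\le T$ is at most $\min\{1,Me^{-S_n}\}$.

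Define $\tau_j$ like $\tau_0$, with threshold $\gamma+j$. Then
$$\tau\le\tau_0+\sum_{j\ge0}(\tau_{j+1}-\tau_j)1\{\text{wrong at }\tau_j\}+MI\,1\{\text{wrong at }T\}.\tag{6}$$

If $\tau_{j+1}>\tau_j$, then $S_{\tau_j}\ge\gamma+j$ and $S_{\tau_{j+1}}-S_{\tau_j}\le1+bI$. The first fact bounds the conditional error probability at $\tau_j$ by $e^{-j}/(I+K)$. The second, with (5), Lem. 3 and optional stopping, gives $\mathbb E[\tau_{j+1}-\tau_j]=O(I+K)$. The sum in (6) therefore has mean $O(1)$.

The process $e^{-S_n/2}\beta^{-F_n}$ is a supermartingale, and $\min\{1,x\}\le\sqrt x$. So the last term of (6) has mean at most $M^{3/2}I\beta^{\alpha\ell}=o(1)$.

Optional stopping in (5) now gives $C'\,\mathbb E\tau\le\gamma+\mathbb ER+O(K+1)$. This is at most $C'\ell$ for a suitable $c$. ∎

### B. Proof of the Lower Bound in Thm. 1

The bound is trivial if $I=\Theta(\ell)$, so let $I=o(\ell)$. We always have
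$$R\le(S_{n_1}-\gamma)^++bI\,1\{S_{n_1}<\gamma\}.\tag{7}$$
If $n_1\le\ell/2$ and $\gamma\ge\frac34C'\ell$, then
$$\mathbb E(S_{n_1}-\gamma)^+\le\mathbb E(\xi_{n_1}-C'\ell/4)^++\mathbb Ee^*=O(K+1).\tag{8}$$
Lem. 4 thus applies with $\bar R=bI+O(K+1)$, for which indeed $\gamma\sim C'\ell$. ∎

### C. Proof of the Lower Bounds in Thm. 2

The term $\log I$ in Lem. 4 is $o(\Psi)+O(1)$. It remains to bound $\mathbb ER$. Fix a small $\eta>0$.

**Case $t_*=0$.** Draw all labels from a distribution of dispersion $V_{\min}$. Take $\bar R=(1+3\eta)\Psi$ and $n_1=\lceil(\gamma+(1+2\eta)\Psi)/C'\rceil\le\ell$. Here $K+1\le2\ell/I=o(\sqrt\ell)$. By (5), Bernstein's inequality for martingales and Markov's inequality,
$$\mathbb P[S_{n_1}<\gamma]\le\mathbb P[\xi_{n_1}<-(1+\eta)\Psi]+\mathbb P[e^*>\eta\Psi]\le e^{-\Psi^2/(2V_{\min}\ell)}+O\Big(\frac{\ell}{I\Psi}\Big)=O\Big(\frac{\sqrt\ell}{I}\Big).$$
Then (7) gives $\mathbb ER\le(1+2\eta)\Psi+O(\sqrt\ell)\le\bar R$.

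**Case $t_*>0$.** If $I$ is bounded or $I=o(\Phi)$, Thm. 1 suffices. So let $I\to\infty$ and $\Phi=O(I)$. Then $\mathbb Ee^*=o(I)$ and $u:=C'I\sim CI$. Take $\bar R=(\psi(t_*)+4\eta)CI$, and define the phase
$$\Theta_n=(C'n_1-\gamma+\xi_n)/u .$$
By (5), every decoding time $n$ satisfies
$$(S_n-\gamma+e_n)/u\equiv\Theta_n\pmod1.\tag{9}$$

We control the phase in $k$ stages of length $m_0$, starting at a time $\sigma$. Put $m=km_0$.

- If $t_*=\infty$, fix $\nu$ and $k$ with $\max h_k\le\kappa+3\eta$. Let $m_0=\lfloor\nu u^2\rfloor$, and let $\sigma$ be the first $n$ with $C'n+\xi_n\ge\gamma-C'm$. Any $n_1\le\ell/2$ is allowed.
- If $t_*<\infty$, fix $k$ so that Lem. 2 applies with $\nu=t_*/k$. Let $m_0=\lfloor\ell/k\rfloor$ and $\sigma=0$. Choose $n_1\le I$ so that $\Theta_0$ is within $1/I$ of a minimizer of $h_k$.

In both cases $m_0/u^2\to\nu$, $\sigma+m=\ell+O_P(\sqrt\ell)$, and $h_k(\Theta_\sigma)\le\psi(t_*)+3\eta$ for large $\ell$.

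When $j$ stages remain and the current phase is $\Theta$, the next stage uses a distribution in $\Pi$ whose dispersion attains the minimum defining $h_j(\Theta)$ in (4). Outside the stages we use any fixed member of $\Pi$.

If $V_{\min}=V_{\max}$, one fixed distribution does all this, for any $N$. Otherwise we assume $(N-\ell)/\sqrt\ell\to\infty$. The labelling rule computes $\sigma$ and $\Theta$ along each path as if it were the first pass. It implements the control on the event $\sigma+m\le N$, which holds w.h.p.

By (5), the stages contain $o_P(m)$ non-fresh steps. Filling these in with independent increments changes $\xi$ by $o_P(u)$. The central limit theorem, which is uniform over $\Pi$ by the Berry–Esseen bound, then applies to each of the $k$ stages. It gives
$$\mathbb E\,h(\Theta_{\sigma+m})=\mathbb E\,h_k(\Theta_\sigma)+o(1)\le\psi(t_*)+3\eta+o(1).\tag{10}$$

W.h.p. the score is below $\gamma$ before $\sigma$. By Doob's inequality, uniformly for $\sigma\le n\le\sigma+2m$,
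$$S_n-\gamma=C'(n-\sigma-m)+O_P(I).$$
Hence $\tau_0=\sigma+m+O_P(I)$, and $n_1<\tau_0<T$ w.h.p. Doob's inequality also shows that $\xi_{\tau_0}$ and $\xi_{\tau_0-I}$ both equal $\xi_{\sigma+m}+o_P(I)$. Since $S_{\tau_0-I}<\gamma$, we get $0\le R\le u+o_P(I)$ w.h.p.

With (9) and the inequality $h(x)\ge x$ on $[0,1]$, this yields $R/u\le h(\Theta_{\sigma+m})+o_P(1)$. By (7) and (8), $R^+/u$ is at most a constant plus a term of vanishing mean. We may therefore take expectations, and (10) gives $\mathbb ER\le\bar R$. Since $\psi(t_*)>0$ and $\eta$ is arbitrary, (3) follows.

In the remaining case of the theorem, use one fixed $P\in\Pi$. The same proof applies with the variance interval in Def. 2 and (4) reduced to a point. The resulting coefficient of $CI$ is at most $1/2$. ∎

## Appendix C: Converse Proofs

### A. A Change of Measure for Periodic Encoders

The argument is a form of the meta-converse [12]. The additional step is to reveal to the receiver the frequently visited part of the tree. This part has few labels but takes up many channel uses.

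Fix a code. If $K\to\infty$, set
$$\mu=\log K-\log\log K,\qquad r=\min\{N,\lfloor(\mu-\mu^{2/3})/H\rfloor\},$$
so that $CKr\sim\Phi$. A node of a tree is *heavy* if its depth is less than $r$ and a pass through that tree visits it with probability greater than $e^{-\mu}$. A step is heavy if it is made from a heavy node. If $K$ is bounded, then $\Phi=O(1)$, and we take $r=0$ with no heavy nodes.

The *class* of a tree is its set of heavy nodes together with their labels. This set is closed under prefixes and has at most $re^\mu$ elements. The list of labels in breadth-first order determines the class and determines its own length. Hence the number $J$ of classes satisfies $\log J\le re^\mu\log|\mathcal X|=o(\Phi)$. For bounded $K$ we have $J=1$. In this appendix, put $\gamma=\log(M/J)$.

Given the tree, the numbers of heavy steps in the passes are i.i.d. and at most $r$. The variables $-\log p(Y_j|X_j)$ are bounded and have conditional means at most $H$. For $K\to\infty$, Chebyshev's inequality therefore gives, uniformly over trees,
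$$\mathbb P[\text{a pass has }r\text{ heavy steps}]\ge1-O(\mu^{-1/3}).\tag{11}$$

Now let $S_n$ be the sum of $i(X_j;Y_j)$ over the non-heavy steps $j\le n$. In the filtration $\sigma(U,W,Y^n)$, write
$$S_n=Cn-A_n+\xi_n .$$
The process $A$ increases by $C$ at heavy steps and by $C-D(X_j)\ge0$ at other steps. The martingale $\xi$ has bounded increments. Its predictable variation $q_n$ is the sum of $v(X_j)$ over non-heavy steps. In particular, $\mathbb E\xi_\tau=0$ and $\mathbb E\xi_\tau^2=O(\ell)$.

For a class $c$, let $Q_c$ be the output law that uses $p(\cdot|\text{label})$ at heavy steps and $Q$ at all other steps. For a tree in class $c$, multiplying the probability of a possible $y^n$ by $e^{-S_n}$ gives $Q_c(y^n)$. On $\{\tau\le n\}$, the message is one of the at most $n$ decoder outputs determined by $(U,y^n)$. Summing over these messages and over the classes gives, for every $B\subset\mathcal Y^n$,
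$$\mathbb E\big[e^{\gamma-S_n};\ \tau\le n,\ Y^n\in B\big]\le n\max_cQ_c(B).\tag{12}$$

Put $R=S_\tau-\gamma$. By (12), $\mathbb E[e^{-R}\tau^{-3}]\le\sum_n n^{-2}<2$. Since $R^-\le\log(1+e^{-R}\tau^{-3})+3\log\tau$, Jensen's inequality gives
$$\mathbb ER^-\le\log3+3\log\ell.\tag{13}$$

*Proof of the upper bound in Thm. 1.* Let $K\to\infty$. Apply Wald's identity to the first $\lceil\tau/N\rceil$ passes. With (11), this gives $\mathbb EA_\tau\ge(1-o(1))Cr\,\mathbb E\tau/N-Cr$. Since $r\le N$ and $r=o(\Phi)$,
$$\mathbb ES_\tau=C\,\mathbb E\tau-\mathbb EA_\tau\le C\ell-(1-o(1))\Phi .$$
For bounded $K$ we use $\mathbb ES_\tau\le C\ell$. In both cases, (13) and the bound on $\log J$ complete the proof. ∎

### B. Types and Moderate Deviations

We need two facts about types. First, $\Pi$ is exactly the set of $P$ with output distribution $Pp=Q$ and $\sum_xP(x)D(x)=C$. By compactness, for each $\eta>0$ there is $\delta>0$ such that
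$$\sum_xP(x)D(x)\ge C-\delta,\quad\|Pp-Q\|\le2\delta\quad\Longrightarrow\quad V_{\min}-\eta<\sum_xP(x)v(x)<V_{\max}+\eta.\tag{14}$$

Second, suppose $\Phi=o(\ell)$. A fixed window of $m\gg\log\ell$ steps contains at most $r(m/N+2)=o(m)$ heavy steps. Call the window *atypical* if its output type is more than $\delta$ from $Q$. Azuma's inequality gives
$$\max_cQ_c[\text{the window is atypical}]\le e^{-\Omega(m)}.\tag{15}$$

The next lemma is a moderate-deviations converse. For fixed-length codes without feedback, the constant $1/(2V_{\min})$ is due to [13] and [14]. To handle feedback, we tilt the channel only until a variance budget is spent.

**Lemma 5.** Let $n\sim\ell$, $\sqrt\ell\ll d=O(\sqrt{\ell\log\ell})$ and $\Phi=O(d)$. If $\log M\ge Cn-\Phi-d$, then, whatever the decoding times,
$$\mathbb P[\tau>n]\ge\exp\Big(-(1+o(1))\frac{d^2}{2V_{\min}\ell}\Big).$$

*Proof.* Fix a small $\eta$, and take $\delta$ from (14). Define the event
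$$E=\{S_n\le\gamma-\eta d\}\cup\{Y^n\text{ is atypical and }S_n\le Cn+d\}.$$
By (12) and (15),
$$\mathbb P[E,\ \tau\le n]\le ne^{-\eta d}+ne^{O(d)-\Omega(n)},\tag{16}$$
which decays faster than any power of $\ell$.

Let $v_0=V_{\min}-2\eta$ and $\theta=(1+3\eta)d/(nv_0)$. Let $\zeta$ be the earlier of $n$ and the first $j$ with $q_j\ge nv_0$. Define $\tilde{\mathbb P}$ by using the channel proportional to $p(y|x)e^{-\theta i(x;y)}$ at non-heavy steps $j\le\zeta$, and $p$ at all other steps. A tilted step changes the mean of $i$ by $-\theta v(x)+O(\theta^2)$. Under $\tilde{\mathbb P}$, therefore, both $\xi_\zeta$ and $\xi_n$ equal $-\theta q_\zeta+o_P(d)$, and
$$\log\frac{d\tilde{\mathbb P}}{d\mathbb P}=-\theta\xi_\zeta-\frac{\theta^2q_\zeta}2+O(n\theta^3)\le\frac{\theta^2nv_0}{2}+o_P(d^2/n).\tag{17}$$
Heavy steps begin each pass and are not tilted. So (11) still holds, and $A_n\ge\Phi-o_P(d)$.

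We claim that $\tilde{\mathbb P}[E]\to1$. There are three cases, and each conclusion holds outside an event of vanishing probability.

- If $q_\zeta\ge nv_0$, then $S_n\le Cn-\Phi-(1+3\eta)d+o_P(d)\le\gamma-\eta d$.
- If $A_n\ge\delta n$, then again $S_n\le\gamma-\eta d$.
- Otherwise the type $P$ of $X^n$ has $\sum P(x)D(x)\ge C-\delta$ and $\sum P(x)v(x)\le v_0+o(1)$. By (14), $\|Pp-Q\|>2\delta$. The output type is $Pp+o_P(1)$, so $Y^n$ is atypical. Also $S_n\le Cn+d$.

The claim and (17) give $\mathbb P[E]\ge\frac12\exp(-\theta^2nv_0/2-o(d^2/n))$, which is at least a fixed power of $1/\ell$. Subtract (16), and let $\eta\to0$. ∎

### C. Proof of the Converse in Thm. 2

If $\Psi=O(\log\ell)$ or $\Psi=o(\Phi)$, Thm. 1 implies (2). So assume $\log\ell=o(\Psi)$ and $\Phi=O(\Psi)$. Suppose, for a contradiction, that for some $\epsilon\in(0,1)$ a sequence of codes has $C\ell-\log M\le\Phi+(1-\epsilon)\Psi$. Define
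$$G=R+A_\tau-\Phi=C\tau+\xi_\tau-\gamma-\Phi.\tag{18}$$
Taking expectations gives
$$\mathbb EG\le(1-\epsilon+o(1))\Psi.\tag{19}$$
With (13), it follows that $\mathbb E|R|+\mathbb EA_\tau=O(\Psi)$ and $\gamma=C\ell+O(\Psi)$. Hence $\tau=\ell+O_P(\Psi+\sqrt\ell)$, and $\tau/\ell\to1$ in probability. Then (11) gives $\mathbb E(\Phi-A_\tau)^+=o(\Psi)$, and therefore
$$\mathbb EG^-=o(\Psi).\tag{20}$$

**Case $t_*=0$.** Here $\mathbb E|\xi_\tau|=o(\Psi)$, so (19) and (20) also hold for $G'=C\tau-\gamma-\Phi$. Let
$$n=\lfloor(\gamma+\Phi+(1-\epsilon/2)\Psi)/C\rfloor .$$
By Markov's inequality, the event $-\Psi\le G'\le(1-\epsilon/2)\Psi$ has positive probability for large $\ell$. So some decoding time $n'\le n$ satisfies $Cn'-\gamma-\Phi\ge-\Psi$.

If $\tau>n$, then $\tau\ge n'+I$, so $G'\ge CI-\Psi\ge CI/2$. Lem. 5 with $d=(1-\epsilon/2)\Psi$ yields
$$\mathbb E(G')^+\ge\frac{CI}2\Big(\frac{I^2}{\ell}\Big)^{-(1-\epsilon/2)^2/2-o(1)}\ge\frac C2\sqrt\ell\,\Big(\frac{I^2}{\ell}\Big)^{\epsilon/4}\gg\Psi .$$
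This contradicts (19) and (20).

**Case $t_*>0$.** Here $\Psi=\Theta(I)$ and $I\gg\log\ell$. Put $u=CI$. If $t_*<\infty$, let $t=t_*$. Otherwise fix $t$ with $\psi(t)>(1-\epsilon)\kappa$. Put $m=\lfloor tu^2\rfloor$.

*Step 1: there is a stopping time $\sigma\le\tau$ with $\tau-\sigma=m+o_P(m)$.* If $t_*<\infty$, take $\sigma=0$. Otherwise let $\sigma$ be the earlier of $\tau$ and the first $n$ with $S_n\ge\gamma-Cm$. We have
$$C(\tau-\sigma)=(S_\tau-S_\sigma)+(A_\tau-A_\sigma)-(\xi_\tau-\xi_\sigma).$$
Since $S_\tau-S_\sigma\le Cm+R^+$, this gives $\mathbb E[\tau-\sigma]=O(m)$, and hence $\xi_\tau-\xi_\sigma=O_P(I)$. W.h.p. $R\ge-Cm$, in which case $S_\sigma=\gamma-Cm+O(1)$. The same identity now gives $\tau-\sigma=m+O_P(I)$.

*Step 2: the phase has an admissible limit.* For $0\le s\le t$, define the martingale
$$\Xi^{\ell}_s=\mathrm{fr}\Big(\frac{Cn_1+\xi_\sigma-\gamma-\Phi}{u}\Big)+\frac{\xi_{\sigma+\lfloor su^2\rfloor}-\xi_\sigma}{u}.$$
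Its initial value is bounded and its jumps tend uniformly to zero. Its predictable variation over $[s,s']$ is at most a constant times $s'-s+o(1)$. Such martingales are tight jointly with their variations, and every limit is a continuous martingale together with its quadratic variation [15, Chs. VI and IX]. Let $\Xi$ be a limit.

Fix $s<s'<t$ and $\delta>0$, and consider the steps between $\sigma+\lfloor su^2\rfloor$ and $\sigma+\lfloor s'u^2\rfloor$. This window has length $\Theta(I^2)$ and ends before $\tau$ w.h.p. Since $A_\tau=O_P(I)$, its input type $P$ has $\sum P(x)D(x)=C-o_P(1)$.

Consider the event that $\tau\le2\ell$, $R\le I^{3/2}$, and $Y^\tau$ contains an atypical window of this length. By (12), (15) and a union bound, its probability is at most
$$(2\ell)^3e^{I^{3/2}-\Omega(I^2)}\to0 .$$
The first two conditions hold w.h.p., so our window is typical w.h.p. Its output type is $Pp+o_P(1)$. By (14), and because heavy steps are a vanishing fraction of the window, the average increment of $q$ on it lies within $o_P(1)$ of $[V_{\min},V_{\max}]$. Thus $\Xi$ is admissible.

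*Step 3: the overshoot.* Step 1 and Doob's inequality give $\xi_\tau-\xi_{\sigma+m}=o_P(u)$. Since $C\tau\equiv Cn_1\pmod u$, equation (18) gives
$$G/u\equiv\Xi^\ell_t+o_P(1)\pmod 1.$$
Let $\phi_j(x)=\min\{\mathrm{fr}(x),\,j(1-\mathrm{fr}(x))\}$. These continuous periodic functions increase to $\mathrm{fr}$ and satisfy $x\ge\phi_j(x)-(j+1)x^-$. By (20),
$$\liminf\mathbb EG/u\ge\mathbb E\,\phi_j(\Xi_t)\quad\text{for every }j.$$
Letting $j\to\infty$ gives $\liminf\mathbb EG/u\ge\psi(t)>(1-\epsilon)\psi(t_*)$. This contradicts (19). ∎

## Appendix D: Proofs for Repeated Codes

*Proof of Thm. 3(a).* Take $n_1\le I$ with $n_1\equiv N\pmod I$. Draw $M\le e^{C\ell}$ i.i.d. codewords from a distribution in $\Pi$ of dispersion $V_{\min}$, and decode by highest score. For message $w$, let $\ell_w$ be the expected number of symbols used in one pass, and let $\epsilon_w$ be the probability that the pass fails.

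The argument of Lem. 4, with every step fresh and $T=\infty$, bounds the ensemble average of $\ell_w$ by $(\log M)/C+O(I)$. This is also [1, Thm. 6]. Since $a>1$, Bernstein's inequality bounds the ensemble average of $\epsilon_w$ by
$$\mathbb P[S_N<C\ell+\log N]+1/N\le(I/\ell)^{a^2-o(1)}+1/N=O(I/\ell).$$
So, for some $M$ with $\log M=C\ell-O(I)$, there is a codebook in which $c_w=\ell_w+4N\epsilon_w$ has average at most $\ell$.

Because $N\ge\ell$, the average of $\epsilon_w$ in this codebook is at most $1/4$. Remove the messages with $\epsilon_w>1/2$. They are at most half of all messages and have $c_w>\ell$, so the average of $c_w$ stays at most $\ell$. Under repetition, each remaining message has expected latency at most $\ell_w/(1-\epsilon_w)\le c_w$. ∎

*Proof of Thm. 3(b) and (c).* Use the notation of Appendix C. Since $K\to1$, there are no heavy steps. Let $\Delta=C\ell-\log M$, and let $\tau'=N(\lceil\tau/N\rceil-1)$ be the time spent in failed passes.

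The decoder sees only the current pass, so $\mathbb E[e^{-(S_\tau-S_{\tau'})};\tau=n]\le1/M$ for every $n$. As in (13), this gives $\mathbb E[S_\tau-S_{\tau'}]\ge\log M-O(\log\ell)$.

We also have $S_\tau-S_{\tau'}\le C(\tau-\tau')+\xi_\tau-\xi_{\tau'}$. By Azuma's inequality, $\mathbb E\sup_{n\ge0}(-\xi_n-Cn/2)=O(1)$. Hence
$$\Delta\ge\mathbb E[C\tau'+\xi_{\tau'}]-O(\log\ell)\ge\frac{CN}{2}\,\mathbb P[\tau>N]-O(\log\ell).\tag{21}$$

For (b), suppose $\Delta\le O(I)$ along a subsequence, and fix $a'\in(a,1)$. Since $I=o(\Lambda)$, Lem. 5 applies with $n=N$ and $d=a'C\Lambda$. It gives $\mathbb P[\tau>N]\ge(I/\ell)^{a'^2+o(1)}$. By (21),
$$\Delta\ge I(\ell/I)^{1-a'^2-o(1)}-O(\log\ell)\gg I,$$
a contradiction.

For (c), suppose $\Delta\le(1-\epsilon)\sqrt{V_{\min}\ell\log\ell}$ along a subsequence. Lem. 5 applies with $n=N$ and $d=(1-\epsilon/2)\sqrt{V_{\min}\ell\log\ell}$. With (21), it gives $\Delta\ge\ell^{1-(1-\epsilon/2)^2/2-o(1)}$. The exponent exceeds $1/2$, which is again a contradiction. ∎

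## References

[1] T.-Y. Chen, A. R. Williamson, N. Seshadri, and R. D. Wesel, "Feedback communication systems with limitations on incremental redundancy," arXiv:1309.0707, 2013.

[2] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

[3] R. C. Yavas, "A tight second-order converse bound for variable-length feedback codes," arXiv:2609.11368, 2026.

[4] R. Ahlswede and G. Dueck, "Identification in the presence of feedback—a discovery of new capacity formulas," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[5] A. B. Wagner, N. V. Shende, and Y. Altuğ, "A new method for employing feedback to improve coding performance," arXiv:1908.11428, 2019.

[6] T.-Y. Chen, A. R. Williamson, and R. D. Wesel, "Variable-length coding with feedback: Finite-length codewords and periodic decoding," in *Proc. IEEE ISIT*, 2013, arXiv:1301.7464.

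[7] S. H. Kim, D. K. Sung, and T. Le-Ngoc, "Variable-length feedback codes under a strict delay constraint," *IEEE Commun. Lett.*, 2015, arXiv:1502.06654.

[8] R. C. Yavas, V. Kostina, and M. Effros, "Variable-length feedback codes with several decoding times for the Gaussian channel," arXiv:2103.09373, 2021.

[9] H. Yang, R. C. Yavas, V. Kostina, and R. D. Wesel, "Incremental redundancy with ACK/NACK feedback at a few optimal decoding times," arXiv:2205.15399, 2022.

[10] Y. Dolinsky, M. Nutz, and H. M. Soner, "Weak approximation of G-expectations," *Stochastic Process. Appl.*, vol. 122, 2012.

[11] B. P. Tunstall, "Synthesis of noiseless compression codes," Ph.D. dissertation, Georgia Institute of Technology, 1967.

[12] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[13] Y. Altuğ and A. B. Wagner, "Moderate deviations in channel coding," *IEEE Trans. Inf. Theory*, vol. 60, no. 8, 2014.

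[14] Y. Polyanskiy and S. Verdú, "Channel dispersion and moderate deviations limits for memoryless channels," in *Proc. Allerton Conf.*, 2010.

[15] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.
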